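# WHEN THE BEST PROPER SCORE CANNOT BE COMPUTED: SHARP LIMITS ON REGRET TRANSFER FOR MANY DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A misspecified forecaster serving $m$ decision tasks can be trained on the sum of their losses, at a worst-case cost of a factor $m$ in contextwise maximum regret. Better proper scores are known explicitly for special task families. We show that the sum can be optimal among all computable scores even when an almost perfect score exists. For every $m\ge2$ and $\eta>0$, we construct $m$ semialgebraic tasks on 14 outcomes for which some proper score has factor at most $1+\eta$, while every computable score has factor at least $m$. It is undecidable whether the optimal factor of a given family is near one or equal to $m$. For finite-action tasks, we give a linear program for arbitrary facet arrangements that is exact as the baseline weight vanishes. Both gaps persist there as PSPACE-hardness. In particular, evaluating any score that improves on the sum by a constant can be PSPACE-hard. The proofs show that a score's slope must be conserved along paths on which the tasks are affine, and that these paths can carry out a computation.

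## 1 INTRODUCTION

When a model class misses the true conditional distribution, the training loss determines which users of a forecast bear its errors. Anonymous (2026) ask how well a single proper score can serve several users, and they find the optimal score for three kinds of task family. We ask whether this can be done in general: given the tasks, can one produce and use a nearly optimal score?

Let $R_j(p,q)$ be the regret of task $j$ when it acts on report $q$ and the outcome in $[K]$ has law $p$. The target adds a strictly proper baseline to the largest regret:

$$T_\varepsilon(p,q)=\varepsilon D_{F_0}(p,q)+T_0(p,q),\qquad T_0(p,q)=\max_{j\le m}R_j(p,q).\tag{1}$$

The *factor* $\Gamma(S)$ of a score is the largest ratio of the target risk of a score minimizer to the best target risk in the class. The supremum runs over finite populations and finite report classes with positive best risk. By Theorem 2.2 of Anonymous (2026), a strictly proper $S$ has $\Gamma(S)\le\kappa$ exactly when the excess risk $D$ of some positive multiple of $S$ satisfies

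$$T_\varepsilon(p,q)\le D(p,q)\le\kappa T_\varepsilon(p,q)\quad\text{for all }p,q.\tag{2}$$

The optimal factor $\kappa^\star_\varepsilon$ lies in $[1,m]$, because the baseline plus the sum of the task losses satisfies (2) with $\kappa=m$. That paper determines $\kappa^\star_\varepsilon$ for binary tasks, quadratic tasks, and independent shared components. It leaves general facet arrangements open as an integrability problem.

We show that the entire interval from $1$ to $m$ can be lost to computation. There are fixed tasks, with closed-form Bayes risks, for which $\kappa^\star_\varepsilon\le1+\eta$ but no computable score has factor below $m$ (Theorem 3.1). Two tasks suffice. This statement concerns evaluating the score, so unlimited effort spent designing it does not help. Moreover, no algorithm distinguishes families with $\kappa^\star_\varepsilon\le1+\eta$ from families with $\kappa^\star_\varepsilon=m$.

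For finite actions, the integrability conditions form a finite linear program (Proposition 2.3). It can be exponentially large, and we show that no efficient substitute exists unless P = PSPACE. Evaluating a good score and distinguishing $1+\eta$ from $m$ are both PSPACE-hard (Theorem 3.2). The tasks in this result only ask users to pick likely or unlikely outcomes from given lists.

One mechanism gives both theorems. Consider a path that crosses $m$ decision facets, one for each task, and then crosses in the opposite direction a single facet shared by all tasks. Each task's slope in a distinguished direction ends where it began. The slope of a score satisfying (2) must change by at least $m-\kappa$. Elsewhere we arrange paths along which this slope cannot change, and we make them follow the runs of a machine. A score with $\kappa<m$ then reveals, at the start of a run, where the run will end.

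## 2 DISTORTION FOR GENERAL TASK FAMILIES

A task is a compact set of loss vectors with a deterministic Bayes decoder. Task weights are absorbed into the losses. The negative Bayes risk $G_j$ is convex, the decoder selects a subgradient $g_j$, and $R_j=D_{G_j,g_j}$, where

$$D_{F,f}(p,q)=F(p)-F(q)-\langle f(q),p-q\rangle.$$

Throughout, $\varepsilon>0$ and $F_0$ is strictly convex with Lipschitz gradient. The Brier baseline is $F_0(p)=\frac12\|p\|_2^2$.

A score is any real function $S(q,y)$. Only strictly proper scores have finite factor. Indeed, suppose $q\ne p$ scores at least as well as $p$ under truth $p$. Take two contexts with truth $p$ and two predictors, one always reporting $q$ and the other reporting $q$ only on the second context. The risk ratio diverges as that context becomes rare. The excess risk of a proper score has the form $D_{F,f}$ (Gneiting & Raftery, 2007).

We use coordinates $u_i=p_i-1/K$ for $i\le d=K-1$, with the supremum norm. In these coordinates,

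$$f_1(q)=S(q,K)-S(q,1).\tag{3}$$

Fix $C_0$ such that $\varepsilon D_{F_0}(u,w)\le C_0\|u-w\|^2$.

**Definition 2.1 (Centered tasks).** A convex, positively homogeneous $G:\mathbb R^d\to\mathbb R$ defines a *centered task*. Its actions are the vectors $a\in\partial G(0)$, with expected loss $-\langle a,u\rangle$ under truth $u$. Its decoder selects the lexicographically largest element of $\partial G(q)$. The task is *semialgebraic* if the graph of $G$ is defined by finitely many rational polynomial inequalities and Boolean operations.

If $G$ is piecewise linear, the decoder uses only the vertices of $\partial G(0)$, so the task has finitely many actions. For centered tasks, $T_0$ is defined on $\mathbb R^d\times\mathbb R^d$. We call $(F,f)$ a *tangent $\kappa$-majorant* if $T_0\le D_{F,f}\le\kappa T_0$ there.

**Lemma 2.2 (Tangent scores).** *For centered tasks, a score satisfying (2) exists if and only if a tangent $\kappa$-majorant exists. Given such a score $(\bar F,\bar f)$, the tangent majorant can be chosen so that*

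$$|\bar f_1(\lambda w)-f_1(w)|\le\frac\kappa\tau\max_\pm\Big\{T_0(w\pm\tau e_1,w)+C_0\lambda\|w\pm\tau e_1\|^2\Big\}\tag{4}$$

*whenever $\lambda,\tau>0$ and both points $\lambda(w\pm\tau e_1)$ lie in the simplex.*

The tangent majorant is obtained by magnifying the score at the uniform distribution. Estimate (4) makes this limit effective: each tangent slope can be read from two values of the original score (Appendix B).

Now consider arbitrary finite-action tasks with loss vectors $\ell_{ja}$. Let $c,c'$ range over the action profiles that the decoders produce. Let $\Delta_c$ be the polytope of truths at which every action in $c$ is optimal, and put $T_{cc'}(p)=\max_j\langle\ell_{jc'_j}-\ell_{jc_j},p\rangle$. Define $\kappa_{\rm LP}$ as the least $\kappa\ge1$ for which there are vectors $s_c\in\mathbb R^K$ with

$$T_{cc'}(p)\le\langle s_{c'}-s_c,p\rangle\le\kappa T_{cc'}(p)\qquad(p\in\Delta_c).\tag{5}$$

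Splitting $\Delta_c$ according to the maximizing task, and checking the vertices of the pieces, makes this a finite linear program.

**Proposition 2.3 (General facet arrangements).** *For finite-action tasks, $\kappa^\star_\varepsilon\le\kappa_{\rm LP}$ and $\lim_{\varepsilon\downarrow0}\kappa^\star_\varepsilon=\kappa_{\rm LP}$. If the tasks are centered, equality holds for every $\varepsilon>0$.*

## 3 SHARP COMPUTATIONAL BOUNDS

A score is *computable* if an algorithm, given a rational report $q$, an outcome $y$, and an integer $k$, returns $S(q,y)$ within $2^{-k}$. No running-time bound or continuity is required.

**Theorem 3.1 (Uncomputable optimal scores).** *Let $K=14$, $m\ge2$, and $\eta\in(0,1)\cap\mathbb Q$. The following hold for every baseline and every $\varepsilon>0$.*

*(a) There are $m$ centered semialgebraic tasks, independent of the baseline, such that*

$$\kappa^\star_\varepsilon\le1+\eta,\qquad \Gamma(S)\ge m\quad\text{for every computable score }S.$$

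*(b) No algorithm, given $m$ centered semialgebraic tasks with either $\kappa^\star_\varepsilon\le1+\eta$ or $\kappa^\star_\varepsilon=m$, decides which case holds.*

Semialgebraic decoders are computable by quantifier elimination (Tarski, 1951). With the Brier baseline and rational $\varepsilon$, the task sum is therefore computable, and the best computable factor in (a) is exactly $m$.

For finite actions, we use sums of shared components. A *list component* asks the user to name one outcome from a list $I\subseteq[K]$. In one version the user gains a unit if that outcome occurs, and in the other the user loses a unit. The negative Bayes risks are $\max_{y\in I}p_y$ and $-\min_{y\in I}p_y$. A *list task* is a sum of list components with positive integer weights written in unary. List tasks are centered up to constants, and they are decoded one component at a time.

**Theorem 3.2 (Finite-action hardness).** *Fix $m\ge2$ and rational $\eta,\gamma\in(0,1)$. Use the Brier baseline with $0<\varepsilon\le1$.*

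*(a) In time polynomial in $n$, one can construct $m$ list tasks with $\kappa^\star_\varepsilon\le1+\eta$ and the following property. Let $S_n$ be any score satisfying (2) with $\kappa=m-\gamma$. Then a fixed PSPACE-complete language can be decided on inputs of length $n$ in polynomial time, using four values of $S_n$ with error at most $\gamma/16$ each.*

*(b) It is PSPACE-hard to distinguish $\kappa^\star_\varepsilon\le1+\eta$ from $\kappa^\star_\varepsilon=m$ for families of $m$ list tasks.*

Unless PSPACE $\subseteq$ P/poly, the scores in (a) cannot be evaluated by polynomial-size circuits, even to this constant accuracy. This includes losses represented by polynomial-size ReLU networks with polynomial-precision weights, however those weights are found.

A list task can have exponentially many joint actions. Hardness of approximation remains when all actions are written out.

**Corollary 3.3 (Explicit loss tables).** *For every fixed $\theta\in(0,1)$, approximating $\kappa^\star_\varepsilon$ within a factor $m^{1-\theta}$ is PSPACE-hard when the input consists of $m$ rational loss tables.*

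## 4 TRANSPORTING AND MASKING CURVATURE CHARGES

Write $u=(t,x)$, where $t$ is the first coordinate. For a tangent $\kappa$-majorant, define

$$\zeta(x)=f_1(\tfrac12,x).$$

All our lower bounds follow this slope along segments.

**Lemma 4.1 (Slope transport).** *Suppose that, for $0<t<1$ and $0\le s\le1$,*

$$G_j\big(t,(1-s)x+sx'\big)=a_j(t)+b(s)+\delta_j\max(t,s),$$

*where each $a_j$ is differentiable, $b$ is piecewise affine, and $\delta\in\{0,1\}^m$. If $\delta=0$, then $\zeta(x)=\zeta(x')$. Otherwise, $1\le\zeta(x)-\zeta(x')\le\kappa$.*

We call the segment *flat* in the first case and a *step* from $x$ to $x'$ in the second. The bounds for a step are the same whether one task or all tasks have the kink.

For the upper bounds, we give every task the same large kinks along a hyperplane arrangement. These kinks mask interactions between different chambers, so a score can be checked one chamber at a time.

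Let $\nu_k$ be the normals of a finite arrangement of linear hyperplanes. Choose $C_1$ so that, for every closed chamber $\mathcal C$,

$$\operatorname{dist}(u,\mathcal C)\le C_1\sum_{k\text{ violated}}|\langle\nu_k,u\rangle|,\tag{6}$$

where the sum is over the inequalities of $\mathcal C$ that $u$ violates. Such a constant exists (Hoffman, 1952). For integer normals with subdeterminants at most $\Delta$ in absolute value, $C_1=d\Delta$ suffices (Schrijver, 1986, Theorem 10.5).

**Lemma 4.2 (Masking).** *Let $Q,U_1,\dots,U_m$ be positively homogeneous, $L$-Lipschitz, and convex on each chamber. Let $0<\eta<1$, $W\ge6L/\eta$, and $\mu_k\ge2C_1L(W+3)/\eta$. Then*

$$G_j=B+WQ+U_j,\qquad B(u)=\sum_k\mu_k|\langle\nu_k,u\rangle|,\tag{7}$$

*are convex and define centered tasks.*

*Suppose also that $\Psi:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and that each chamber admits a convex function $H$ and a nonzero $\delta\in\{0,1\}^m$ for which*

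$$LQ\pm(\Psi-H)\quad\text{and}\quad LQ\pm(U_j-\delta_jH),\quad j\le m,\tag{8}$$

*are convex on that chamber. Then $\kappa^\star_\varepsilon\le1+\eta$.*

The tangent score is generated by $(1+\eta/2)(B+WQ)+\Psi$. The function $\Psi$ does not appear in the tasks. It can therefore be uncomputable while the tasks remain explicit. Appendix C proves both lemmas.

For Theorem 3.1, the flat segments follow a two-counter machine. The convex function $v_3^3/(v_1v_2)$ is preserved by linear maps that double either ratio $v_1/v_3$ or $v_2/v_3$. The logarithms of these ratios serve as counters. A sequence of steps joins the rejecting and accepting configurations, and $\Psi$ records which configurations eventually accept (Appendix D). For Theorem 3.2, the flat segments are edges of a Boolean cube and follow the solutions of a formula (Appendix E).

## 5 RELATED WORK

The closest work is Anonymous (2026), from which we take the target, the equivalence (2), the sum bound, and the idea that facets force curvature charges. Its hard-task lower bounds add charges along one segment between a report and a truth. Ours follow them along long paths. We know of no earlier computational lower bound for this problem.

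Reid & Williamson (2010) raise the question of a minimax-best surrogate loss. Scores have also been optimized for incentives. Li et al. (2022) give efficient algorithms and simple approximations, and Hartline et al. (2023) obtain constant approximations for a generalization of knapsack. Agarwal et al. (2020) separate learnability from learnability by computable learners. Our obstruction lies in the loss itself and appears with finite report classes.

Linear relations among facet charges are classical in polytope theory (McMullen, 1996). The piecewise-linear case of Lemma 4.1 is related to the edge dependencies of deformation cones studied by Padrol & Poullot (2025). Making a piecewise-linear function convex by adding large kinks is a standard device in difference-of-convex decomposition; see Brandenburg et al. (2025). Lemma 4.2 adapts it to two-sided divergence bounds.

Gopalan et al. (2009) prove that connectivity of Boolean solution graphs is PSPACE-complete. Appendix E.1 gives a promise version of their result. Simulating machines by affine dynamics or by rays goes back to Moore (1990) and Reif et al. (1994). Using inseparable sets to exclude computable solutions is standard in computable analysis, for example for Hahn–Banach extensions (Metakides et al., 1985).

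## 6 CONCLUSION AND LIMITATIONS

A family of tasks can admit an almost lossless proper score while no computable score improves on their sum. For finite actions, the general integrability problem has a linear-programming description, but approximating its value is PSPACE-hard. Efficient constructions therefore need structural assumptions, such as independence of the shared components.

These are worst-case results for a score fixed before the report class. The constructions use exactly shared facets and purely multiplicative guarantees. We do not claim hardness under a fixed additive tolerance or for other learning procedures. The tasks in Theorem 3.1 have infinitely many actions. We leave open the least number of outcomes in that theorem, membership of the finite-action problem in PSPACE, and exact decidability for noncentered finite-action tasks with a positive baseline.

## AI USE STATEMENT

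An AI system developed the results and wrote this paper. The proofs have not been machine-checked or independently refereed.

## REFERENCES

S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. On learnability with computable learners. *ALT*, 2020.

Anonymous. One proper score for many decisions: Sharp regret transfer under misspecification. Submission to ICLR 2027, 2026.

M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition polyhedra of piecewise linear functions. *ICLR*, 2025. arXiv:2410.04907.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102, 2007.

P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38, 2009.

J. D. Hartline, L. Shan, Y. Li, and Y. Wu. Optimal scoring rules for multi-dimensional effort. *COLT*, 2023.

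A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

S. C. Kleene. *Introduction to Metamathematics*. North-Holland, 1952.

Y. Li, J. D. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. *EC*, 2022.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

P. McMullen. Weights on polytopes. *Discrete & Computational Geometry*, 15, 1996.

G. Metakides, A. Nerode, and R. A. Shore. Recursive limits on the Hahn–Banach theorem. *Contemporary Mathematics*, 39, 1985.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

A. Padrol and G. Poullot. The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307, 2025.

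M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 11, 2010.

J. H. Reif, J. D. Tygar, and A. Yoshida. Computability and complexity of ray tracing. *Discrete & Computational Geometry*, 11, 1994.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A GUIDE TO THE SUPPLEMENT

Appendix B proves the results of Section 2, and Appendix C those of Section 4. Appendices D and E give the two constructions and are independent of each other. We omit the selection from $D_{F,f}(u,w)$ when $F$ is differentiable at $w$, and use the same notation for nonconvex $F$.

## B REMOVING THE BASELINE

### B.1 Proof of Lemma 2.2

Adding $(\varepsilon F_0,\varepsilon\nabla F_0)$ to a tangent $\kappa$-majorant gives (2).

Conversely, let $(\bar F,\bar f)$ satisfy (2). The origin is interior to the simplex, so

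$$F(u)=\lim_{\lambda\downarrow0}\frac{\bar F(\lambda u)-\bar F(0)}\lambda$$

is finite and convex, and $\bar f$ is bounded near the origin. For each $w$, choose $\lambda_n\downarrow0$ along which $\bar f(\lambda_nw)$ converges, and call the limit $f(w)$.

For centered tasks, $R_j(u,w)=G_j(u)-\langle g_j(w),u\rangle$ and $g_j(\lambda w)=g_j(w)$. Hence $T_0(\lambda u,\lambda'w)=\lambda T_0(u,w)$ for $\lambda,\lambda'>0$. Apply (2) at $(\lambda_nu,\lambda_nw)$ and divide by $\lambda_n$. The baseline term vanishes in the limit, leaving $T_0\le D_{F,f}\le\kappa T_0$.

Now fix $w$ and put $E(u)=\bar F(u)-\bar F(0)-\langle f(w),u\rangle$. Taking limits in (2) at $(u,\lambda_nw)$ gives

$$0\le E(u)\le\kappa T_0(u,w)+\kappa C_0\|u\|^2.$$

Since $\bar f(\lambda w)-f(w)\in\partial E(\lambda w)$,

$$\pm\lambda\tau\{\bar f_1(\lambda w)-f_1(w)\}\le E(\lambda(w\pm\tau e_1))-E(\lambda w)\le E(\lambda(w\pm\tau e_1)).$$

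Combining these bounds and dividing by $\lambda\tau$ proves (4). ∎

### B.2 Proof of Proposition 2.3

Let $c(q)$ be the profile chosen at $q$. Given a solution of (5), the score with loss vector $s_{c(q)}$ has excess risk $\langle s_{c(q)}-s_{c(p)},p\rangle$. Also, $T_0(p,q)=T_{c(p)c(q)}(p)$. Adding the baseline gives $\kappa^\star_\varepsilon\le\kappa_{\rm LP}$.

Conversely, fix one report $q_c$ for each profile. Given a score satisfying (2) with $\kappa\le m$, put $s_c=S(q_c,\cdot)$. Then

$$\langle s_{c'}-s_c,p\rangle=D(p,q_{c'})-D(p,q_c).$$

For $p\in\Delta_c$, we have $T_0(p,q_c)=0$ and $T_0(p,q_{c'})=T_{cc'}(p)$. Thus (5) holds up to an additive $O(\varepsilon)$. Evaluating the displayed identity at the simplex vertices bounds the differences $s_{c'}-s_c$ uniformly for $\varepsilon\le1$. A convergent subsequence gives $\kappa_{\rm LP}\le\liminf_{\varepsilon\downarrow0}\kappa^\star_\varepsilon$.

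For centered tasks, apply the same argument to the tangent majorant from Lemma 2.2. It gives (5) with no additive error. ∎

## C TRANSPORT AND MASKING

### C.1 Proof of Lemma 4.1

We use two consequences of $0\le D_{F,f}\le\kappa T_0$.

1. If all tasks are differentiable at $w$ along a direction $v$, then $T_0(w+\tau v,w)=o(\tau)$. Hence $F$ is differentiable along $v$, and all elements of $\partial F(w)$ have the same pairing with $v$.
2. If all tasks are affine on a segment with midpoint $q$, then $D_{F,f}(w,q)=T_0(w,q)=0$ at each endpoint $w$. Hence $f(q)\in\partial F(w)$.

Use coordinates $(t,s)$, and write $f_t,f_s$ for the corresponding components of $f$. Fix $t\in(0,1)$ that is not a breakpoint of $b$. Cut $\{t\}\times[0,1]$ at those breakpoints and at $s=t$. All tasks are affine on each piece.

By the two observations, the values of $f_t$ at consecutive midpoints agree across every cut with $s\ne t$. On the first and last pieces, they equal $\partial_tF(t,x)$ and $\partial_tF(t,x')$. If $\delta=0$, they also agree across $s=t$.

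Suppose $\delta\ne0$. Let $q_-$ and $q_+=(t,t+\tau)$ be the midpoints on either side of $w=(t,t)$. Both $f(q_\pm)$ belong to $\partial F(w)$, and all tasks are differentiable at $w$ along $(1,1)$. Therefore

$$f_t(q_-)-f_t(q_+)=f_s(q_+)-f_s(q_-)=D_{F,f}(q_+,q_-)/\tau.$$

Since $T_0(q_+,q_-)=\tau$, this number lies in $[1,\kappa]$.

Finally, $F(\cdot,x)$ and $F(\cdot,x')$ are convex and differentiable on $(0,1)$, hence continuously differentiable. Let $t\to1/2$. ∎

### C.2 Proof of Lemma 4.2

Let $w$ be interior to a chamber $\mathcal C$, with all functions under consideration differentiable at $w$. Almost every $w$ qualifies. By (6),

$$\tfrac\eta2D_B(u,w)=\eta\sum_{k\text{ violated}}\mu_k|\langle\nu_k,u\rangle|\ge2L(W+3)\operatorname{dist}(u,\mathcal C).$$

Suppose $Z$ is convex on $\mathcal C$ and globally $L(W+3)$-Lipschitz. Then $D_Z(\cdot,w)$ is nonnegative on $\mathcal C$ and $2L(W+3)$-Lipschitz. Consequently,

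$$\tfrac\eta2D_B(u,w)+D_Z(u,w)\ge0\qquad\text{for all }u.\tag{9}$$

Taking $Z=WQ+U_j$ shows that $G_j$ lies above its tangent plane at almost every $w$. By continuity it is the supremum of these planes, so it is convex.

Put $F=(1+\eta/2)(B+WQ)+\Psi$. Take $H,\delta$ for $\mathcal C$ and choose $k$ with $\delta_k=1$. On $\mathcal C$,

$$F-G_j-\tfrac\eta2B=\tfrac\eta2WQ+(\Psi-H)-(U_j-\delta_jH)+(1-\delta_j)H,$$

$$(1+\eta)G_k-F-\tfrac\eta2B=\tfrac\eta2WQ+(1+\eta)(U_k-H)-(\Psi-H)+\eta H.$$

The right sides are convex by (8), because $\eta W/2\ge3L$. The left sides are globally $L(W+3)$-Lipschitz. Applying (9) gives

$$D_{G_j}(u,w)\le D_F(u,w)\le(1+\eta)D_{G_k}(u,w)\qquad\text{for all }u,j.$$

Thus $F$ is convex, and $T_0\le D_F\le(1+\eta)T_0$ at almost every report.

It remains to treat ties. Fix any $w$, and let $f(w)$ be the lexicographic maximum of $\partial F(w)$. Put $\Sigma=F+\sum_jG_j$. The vector $z=f(w)+\sum_jg_j(w)$ is the lexicographic maximum of

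$$\partial\Sigma(w)=\partial F(w)+\sum_j\partial G_j(w).$$

It is therefore an extreme point, and it has only one decomposition in this sum.

The set $\partial\Sigma(w)$ is the convex hull of limits of gradients along sequences that avoid any prescribed null set (Clarke, 1983, Theorem 2.5.1). Hence $\nabla\Sigma(w_n)\to z$ for some $w_n\to w$ at which the sandwich holds. Along a subsequence, each summand's gradient converges to a subgradient at $w$. By uniqueness, these limits are $f(w)$ and the $g_j(w)$. The sandwich passes to the limit, and Lemma 2.2 completes the proof. ∎

## D SEMIALGEBRAIC TASKS

### D.1 A counter machine as a union of cones

There are disjoint recursively enumerable sets $I_0,I_1\subseteq\mathbb N$ such that no decidable set contains $I_1$ and avoids $I_0$ (Kleene, 1952). In particular, $I_1$ is undecidable.

By Minsky (1967, Chapter 14), there is a deterministic two-counter machine with the following behavior. From its initial state with counters $(2^n,0)$, it halts at $(\mathrm{acc},0,0)$ exactly when $n\in I_1$, and at $(\mathrm{rej},0,0)$ exactly when $n\in I_0$. Each transition increments a counter, decrements a positive counter, or is the zero branch of a test. By inserting idle transitions, we may assume that the state graph has no loops and at most one edge between any two states. Call a configuration *accepting* if its run reaches $(\mathrm{acc},0,0)$.

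Define

$$V=\{v\in\mathbb R^3:0\le v_3\le\min(v_1,v_2)\},\qquad\omega(v)=\frac{v_3^3}{v_1v_2},$$

with $\omega=0$ when $v_3=0$. At $\mathbf1=(1,1,1)$,

$$\nabla^2\omega(\mathbf1)=\begin{pmatrix}2&1&-3\\1&2&-3\\-3&-3&6\end{pmatrix}.\tag{10}$$

This matrix is positive semidefinite with kernel $\mathbb R\mathbf1$. Positive diagonal maps multiply $\omega$ by positive constants, so $\omega$ is convex on the open orthant. On $V$ we have $\omega\le v_3\le v_1,v_2$. Thus $\omega$ is continuous, convex, and Lipschitz there.

Encode counters $\alpha\in\mathbb N^2$ by

$$v(\alpha)=2^{\alpha_1+\alpha_2}(2^{\alpha_1},2^{\alpha_2},1),\qquad\omega(v(\alpha))=1.$$

The matrices $\Lambda_1=\operatorname{diag}(4,2,2)$ and $\Lambda_2=\operatorname{diag}(2,4,2)$ preserve $\omega$ and increment the respective counters. Assign each transition $e$ a domain and a matrix:

| Transition | Domain $V_e$ | Matrix $\Lambda_e$ |
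|---|---|---|
| Increment counter $k$ | $V$ | $\Lambda_k$ |
| Decrement counter $k$ | $V\cap\{v_k\ge2v_3\}$ | $\Lambda_k^{-1}$ |
| Counter $k$ is zero | $V\cap\{v_k=v_3\}$ | $I$ |
| Idle | $V$ | $I$ |

Take a direct sum with one copy $\iota_i\mathbb R^3$ for each state $i$ and one additional plane. The configuration $(i,\alpha)$ is the point $\iota_iv(\alpha)$. The *machine cones* are the state cones $\iota_iV$ and, for each transition $e:i\to i'$, the cone

$$\{\iota_iv+\iota_{i'}\Lambda_ev':v,v'\in V_e\}.\tag{11}$$

Extend $\omega$ by the value $\omega(v)$ at $\iota_iv$ and the value $\omega(v+v')$ on (11). Distinct machine cones meet only within state cones, where these definitions agree.

Let $x_{m+1}$ be the point of $(\mathrm{acc},0,0)$. Let $x_0$ be the point of another configuration, to be chosen later. For $1\le k\le m$, put $x_k=(1,k)$ in the additional plane. Add the cones

$$\mathcal S_k=\operatorname{cone}(x_{k-1},x_k),\qquad1\le k\le m+1.$$

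Define $\omega,\sigma_1,\dots,\sigma_m$ linearly on each $\mathcal S_k$ by

$$\omega(x_k)=1,\qquad\sigma_j(x_k)=\begin{cases}0,&j\le k\le m,\\1,&\text{otherwise.}\end{cases}$$

On the machine cones, put $\sigma_j=\omega$.

Let $\mathcal K$ be the union of all these cones. Each has dimension at most six. A generic rational linear map into $\mathbb R^{12}$ is injective on the span of every pair of cones, hence on $\mathcal K$. Such a map can be found by search. We use it to regard $\mathcal K$ as a subset of $\mathbb R^{12}$.

### D.2 The tasks

On $\mathbb R\times\mathcal K$, define

$$Q=\omega+\sqrt{t^2+\omega^2}+\max(t,0)+\max(t,\omega),\qquad U_j=\max(t,\sigma_j).\tag{12}$$

These functions are continuous and positively homogeneous. Over each cone, $U_j$ and every summand of $Q$ are convex and Lipschitz.

We extend them using a piecewise-linear retraction $\rho:\mathbb R^{12}\to\mathcal K$. Choose a rational arrangement of linear hyperplanes, including the coordinate hyperplanes, such that each cone of $\mathcal K$ is a union of faces. Choose a rational vector in the relative interior of each nonzero face. Chains of faces then span simplicial cones that subdivide $\mathbb R^{12}$. Let $\rho$ fix the chosen vectors in $\mathcal K$, send the others to zero, and be linear on each simplicial cone.

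The map $\rho$ fixes $\mathcal K$. It sends each simplicial cone into the largest face of its chain that lies in $\mathcal K$, or to zero if there is none. Thus the image lies in a single cone of $\mathcal K$.

Compose (12) with $(t,x)\mapsto(t,\rho(x))$. For Lemma 4.2, use the hyperplanes spanned by the facets of the full-dimensional simplicial cones, extended in the $t$ direction. Each chamber maps linearly into the product of $\mathbb R$ with one cone of $\mathcal K$. It therefore suffices to check convexity over those cones.

Define $G_j$ by (7), with rational weights and the constant $L$ obtained below. These are centered semialgebraic tasks with $d=13$ and $K=14$. The term $B$ depends only on $x$.

### D.3 An almost perfect score

**Lemma D.1.** *If $x_0$ is not accepting, then $\kappa^\star_\varepsilon\le1+\eta$.*

*Proof.* Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\beta(0)=1$. For positive $v$, put

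$$\psi_i(v)=\sum_{\alpha:\,(i,\alpha)\text{ accepting}}\beta\Big(\log_2\frac{v_1}{v_3}-\alpha_1\Big)\beta\Big(\log_2\frac{v_2}{v_3}-\alpha_2\Big).$$

Put $\psi_i=0$ when $v_3=0$. The terms have disjoint supports. Hence $0\le\psi_i\le1$, and its first two derivatives in logarithmic coordinates are bounded by absolute constants.

For $v\in V_e$, only counter values enabling $e$ can contribute to $\psi_i(v)$. Only their successors can contribute to $\psi_{i'}(\Lambda_ev)$. A configuration is accepting exactly when its successor is, so

$$\psi_{i'}(\Lambda_ev)=\psi_i(v)\qquad(v\in V_e).$$

We can therefore define $\psi$ consistently on the machine cones, as $\psi_i(v)$ at $\iota_iv$ and as $\psi_i(v+v')$ on (11).

Let $P=\max(t,0)-\max(t,\omega)$, and set

$$\Psi=\begin{cases}(m-1)\psi P&\text{over the machine cones},\\(k-1)P+U_k-\max(t,\omega)&\text{over }\mathcal S_k,\ k\le m,\\(m-1)P+U_m-\max(t,\omega)&\text{over }\mathcal S_{m+1}.\end{cases}$$

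The last two formulas give $kP$ over the ray through $x_k$ for $0\le k\le m$, and $(m-1)P$ over the ray through $x_{m+1}$. Since $\psi(x_0)=0$ and $\psi(x_{m+1})=1$, all definitions agree on intersections.

On $V$, we have $|P|\le\omega\le v_3$ and $\|\nabla\psi_i\|=O(1/v_3)$. Thus $\psi_iP$ is Lipschitz, including at $v_3=0$. After composition with $\rho$, the function $\Psi$ is continuous and Lipschitz on each chamber, hence globally Lipschitz.

We now verify (8). Over $\mathcal S_k$ with $k\le m$, take $H=U_k$ and $\delta=e_k$. Over $\mathcal S_{m+1}$, take $H=U_m$ and $\delta=\mathbf1$. Each remainder in (8) is a combination of $\max(t,0)$ and $\max(t,\omega)$ with coefficients of magnitude at most $m$. So $L\ge m$ suffices there.

Over a machine cone, take $H=0$ and $\delta=\mathbf1$. Each $U_j$ is a summand of $Q$. It remains to find an absolute $L_0\ge1$ such that

$$L_0Q\pm\psi_iP\quad\text{are convex on }\mathbb R\times(0,\infty)^3.\tag{13}$$

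Continuity then gives the claim over $V$, and composition with $(v,v')\mapsto v+v'$ gives it over (11).

First consider points off the surfaces $t=0$ and $t=\omega(v)$. If a positive diagonal matrix $\Lambda$ multiplies $\omega$ by $c$, then $(t,v)\mapsto(ct,\Lambda v)$ multiplies $Q$ and $P$ by $c$. It translates $\psi_i$ in logarithmic coordinates, which preserves the derivative bounds. Hence it suffices to compare Hessians at $v=\mathbf1$, uniformly over functions with those bounds.

- For $t>1$, we have $P=0$.
- For $t<0$, we have $\psi_iP=-\psi_i\omega$. This is a homogeneous function of $v$ whose Hessian is uniformly bounded and annihilates $\mathbf1$. A fixed multiple of (10) dominates it with either sign.
- For $0<t<1$, we have $\psi_iP=\psi_i(t-\omega)$. Its Hessian is uniformly bounded and annihilates $(t,\mathbf1)$ by homogeneity. The Hessian of $Q$ dominates the form $\nabla^2\omega+(1+t^2)^{-3/2}(dt-t\,d\omega)^2$. The kernel of this form is exactly $\mathbb R(t,\mathbf1)$ for every $t\in[0,1]$. Compactness gives a uniform comparison constant.

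Across either surface, the $t$-derivative of $L_0Q\pm\psi_iP$ jumps upward by at least $L_0-1\ge0$. The function is continuous and piecewise smooth, so its gradient jump is normal to the surface. Both surfaces are graphs over $v$, and therefore the singular part of the Hessian is positive semidefinite as well. This proves (13).

All bounds used here are absolute constants multiplied by $m$ and by norms of known rational linear maps. A suitable $L$ can thus be computed from $m$ and $x_0$, without knowing which configurations accept. Lemma 4.2 applies. ∎

### D.4 Proof of Theorem 3.1

Consider any tangent $\kappa$-majorant. The segment from a configuration $\iota_iv$ to its successor $\iota_{i'}\Lambda_ev$ lies in (11). On it,

$$\sigma_j=\omega\big((1-s)v+sv\big)=1.$$

The segment is therefore flat, and Lemma 4.1 makes $\zeta$ constant along every run.

For $k\le m$, the segment from $x_k$ to $x_{k-1}$ is a step with $\delta=e_k$. The segment from $x_m$ to $x_{m+1}$ is a step with $\delta=\mathbf1$. Adding their bounds gives

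$$\zeta(x_{m+1})-\zeta(x_0)\ge m-\kappa.\tag{14}$$

*Part (b).* Given $n$, let $x_0$ be its initial configuration. The tasks are computable from $n$. If $n\in I_1$, the left side of (14) vanishes, so $\kappa^\star_\varepsilon=m$. Otherwise, Lemma D.1 gives $\kappa^\star_\varepsilon\le1+\eta$. Distinguishing these cases would decide $I_1$.

*Part (a).* Let $x_0$ be $(\mathrm{rej},0,0)$. Lemma D.1 gives $\kappa^\star_\varepsilon\le1+\eta$. Suppose a computable score has factor below $m$. A rational multiple of it satisfies (2) for some $\kappa<m$. Take its tangent majorant from Lemma 2.2.

Let $x(n)$ be the initial configuration for $n$, and put $w=(\frac12,x(n))$. For $0<t<1$, each $G_j(t,x(n))$ equals $W\sqrt{t^2+1}$ plus an affine function of $t$. Hence $T_0(w\pm\tau e_1,w)\le W\tau^2/2$ for $\tau<1/2$. The right side of (4) is then at most

$$\frac{mW\tau}2+\frac{mC_0\lambda(\|w\|+1)^2}\tau.$$

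Choosing rational $\tau$ and then rational $\lambda$ makes this as small as desired, effectively in $n$. By (3), we can compute $\zeta(x(n))$ to any prescribed accuracy.

This value equals $\zeta(x_{m+1})$ for $n\in I_1$ and $\zeta(x_0)$ for $n\in I_0$. By (14), there is a rational threshold strictly between the two. Approximate $\zeta(x(n))$ with a fixed error smaller than the threshold's distance to either value, and compare. The procedure halts for every $n$ and separates $I_1$ from $I_0$, a contradiction. ∎

## E FINITE-ACTION TASKS

### E.1 Solutions that trace a computation

For satisfying assignments of a formula, write $\mathsf a\sim\mathsf b$ if one can be reached from the other by single-bit flips through satisfying assignments.

Fix a deterministic polynomial-space machine deciding a PSPACE-complete language. For input length $n$, encode its configurations cell by cell as bit strings. The successor map extends to a map $\operatorname{next}$ on all strings of that length, with each output bit depending on boundedly many input bits. We may assume that there are unique accepting and rejecting final configurations, both fixed by $\operatorname{next}$.

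Use four strings $z,z',y,y'$ and a mode $i\in\mathbb Z_4$. Encode the mode by a two-bit Gray code, so a flip changes it by $\pm1$. Let $\Phi_n$ express

$$i\ne2\Rightarrow z=z',\quad i\ne0\Rightarrow y=y',\quad i=1\Rightarrow y=\operatorname{next}(z),\quad i=3\Rightarrow y=z.$$

This is a polynomial-size CNF of bounded width. We discard tautological clauses.

Call $y$ the active string in mode $2$, and $z$ the active string otherwise. Its duplicate prevents any single flip of the active string. A mode change preserves it or exchanges $z$ with $\operatorname{next}(z)$. Thus whether its orbit reaches acceptance is invariant under $\sim$.

Write $[z]=(z,z,z,z,3)$. Passing through modes $0,1,2,3$ shows $[z]\sim[\operatorname{next}(z)]$. Consequently, $[\mathrm{acc}]\not\sim[\mathrm{rej}]$, and each initial configuration is connected to the one that records its answer.

### E.2 The tasks

Fix solutions $\mathsf a,\mathsf b$ of $\Phi_n$. Let $E$ consist of all literals and a cyclically ordered *ring* $r_1,\dots,r_N$, where $N=m+4$. Consider the following monotone tests on subsets of $E$.

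1. For each clause $I$, the tests $\mathrm{OR}(I)$ and $\mathrm{OR}(I\cup\{r_{m+2}\})$.
2. The AND of each complementary pair of literals.
3. The OR of the ring, and the AND of each nonadjacent pair of ring elements.
4. The AND of $r_{m+2}$ with each literal false under $\mathsf a$, and of $r_{m+4}$ with each literal false under $\mathsf b$.

Use coordinates $(t,x)\in\mathbb R\times\mathbb R^E$. To $\mathrm{OR}(I)$ associate $\max(t,\max_{e\in I}x_e)$. To $\mathrm{AND}(I)$ associate $-\min(t,\min_{e\in I}x_e)$. Let $Q$ be the sum of these components, and put

$$U_j=\max(t,x_{r_j},\dots,x_{r_m}).$$

Thus $U_j$ is the component associated with $\chi_j=\mathrm{OR}(r_j,\dots,r_m)$.

Use the hyperplanes $x_e=x_{e'}$. A chamber is an ordering $x_{e_1}\ge x_{e_2}\ge\cdots$. Replacing $x_{e_i}$ by $\max_{l\ge i}x_{e_l}$ proves (6) with $C_1=1$.

Let $L$ be the number of tests plus $4(m+1)|E|$. Define $G_j$ by (7) with polynomially bounded integer weights. Since $|x_e-x_{e'}|=\max(x_e,x_{e'})-\min(x_e,x_{e'})$, these are list tasks.

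Call a cube edge $A\to A\cup\{e\}$ *quiet* if none of the tests in items 1–4 changes. Call it *charged* if it is quiet and some $\chi_j$ changes.

By item 3, adding $r_k$ quietly requires the previous ring part to be a nonempty subset of $\{r_{k-1},r_{k+1}\}$. Ring parts can therefore move in only two ways:

- along the cycle of singletons and adjacent pairs;
- along an isolated edge from $\{r_{k-1},r_{k+1}\}$ to $\{r_{k-1},r_k,r_{k+1}\}$.

On the cycle, the edges that change some $\chi_j$ are

$$\{r_{k-1}\}\to\{r_{k-1},r_k\}\quad(1\le k\le m),\qquad\{r_{m+1}\}\to\{r_m,r_{m+1}\},\tag{15}$$

where $r_0=r_N$.

### E.3 Slopes detect connectivity

For a tangent $\kappa$-majorant, write $\zeta(A)=\zeta(\mathbf1_A)$. For a solution $\mathsf c$, let $(\mathsf c,k)$ denote its true literals together with $r_k$. Define

$$J(\mathsf c)=\zeta(\mathsf c,m+3)-\zeta(\mathsf c,m+1).$$

**Lemma E.1.** *If $\mathsf c\sim\mathsf a$, then $J(\mathsf c)=0$. If $\mathsf c\sim\mathsf b$, then $J(\mathsf c)\ge m-\kappa$. In particular, $\mathsf a\sim\mathsf b$ implies $\kappa^\star_\varepsilon=m$.*

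*Proof.* Along a quiet edge, let $x_e=s\in[0,1]$ and $0<t<1$. Every component of $Q$ is independent of $s$, and $B$ is affine in $s$. The function $U_j$ equals $\max(t,s)$ if $\chi_j$ changes, and is independent of $s$ otherwise. Thus charged edges are steps and other quiet edges are flat.

When the ring part is $\{r_{m+1}\}$ or $\{r_{m+3}\}$, we can move between adjacent solutions by deleting one literal and adding its complement. Their common literals meet every clause, since no clause is tautological. Both edges are therefore flat, and $J$ is constant on classes of $\sim$.

With literals $\mathsf a$, the ring path from $r_{m+1}$ through $r_{m+2}$ to $r_{m+3}$ is flat. Hence $J(\mathsf a)=0$.

With literals $\mathsf b$, the path $r_{m+3},r_{m+4},r_1,\dots,r_{m+1}$ is quiet. It traverses the first $m$ edges in (15) forward and the last backward. The slope falls by at least one $m$ times, then rises by at most $\kappa$. Hence $J(\mathsf b)\ge m-\kappa$. ∎

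### E.4 Disconnected solutions give a good score

**Lemma E.2.** *If $\mathsf a\not\sim\mathsf b$, then $\kappa^\star_\varepsilon\le1+\eta$.*

*Proof.* Consider a connected component of the graph of quiet edges. Suppose it contains an edge toggling $r_{m+2}$. By items 1 and 4, the literals present on that edge meet every clause and are all true under $\mathsf a$.

The tests are constant on the component. By items 1 and 2, every literal set in it is therefore consistent and meets every clause. Each defines a subcube of solutions, and adjacent sets define nested subcubes. All these solutions are connected to $\mathsf a$. An edge toggling $r_{m+4}$ would place $\mathsf b$ in one of the subcubes, which is impossible.

No component, then, toggles both $r_{m+2}$ and $r_{m+4}$. The ring parts and ring edges used by a component form a path, possibly a single vertex. Summing along these paths defines $\varphi:2^E\to[-m-1,m+1]$ that increases by one on charged edges and is constant on other quiet edges.

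For a set function $\chi$, use the following variant of the Lovász (1983) extension:

$$\widehat\chi(t,x)=\int_t^\infty\big[\chi(\{e:x_e>s\})-\chi(\varnothing)\big]\,ds.$$

On the chamber with order $e_1,e_2,\dots$ and prefixes $A_i=\{e_1,\dots,e_i\}$,

$$\widehat\chi=\sum_i[\chi(A_i)-\chi(A_{i-1})]\,(x_{e_i}-t)_+.\tag{16}$$

Put $\Psi=\widehat\varphi$. It is $L$-Lipschitz by (16). On each chamber, the component associated with an OR or AND test $\chi$ differs from $\widehat\chi$ by a linear function. Hence $Q$ contains the hinge $(x_{e_i}-t)_+$ of each nonquiet edge with coefficient at least one.

The chain $(A_i)$ contains at most one charged edge. Two such edges would enlarge the ring part from size one to two and from size two to three. The intermediate pair would have to be both adjacent and nonadjacent.

If there is a charged edge, let $H$ be its hinge and $\delta_j$ the increment of $\chi_j$ on it. Otherwise, take $H=0$ and $\delta=\mathbf1$. Up to linear terms, $\Psi-H$ and $U_j-\delta_jH$ contain only hinges of nonquiet edges. Their coefficients have magnitude at most $2(m+1)\le L$. Thus (8) holds, and Lemma 4.2 applies. ∎

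### E.5 Proof of Theorem 3.2

For (b), take $\mathsf a=[\mathrm{acc}]$ and $\mathsf b=[z]$, where $z$ is the initial configuration of the input. Lemmas E.1 and E.2 give $\kappa^\star_\varepsilon=m$ for accepted inputs and $\kappa^\star_\varepsilon\le1+\eta$ for rejected inputs.

For (a), take $\mathsf a=[\mathrm{acc}]$ and $\mathsf b=[\mathrm{rej}]$. The tasks now depend only on $n$, and Lemma E.2 gives $\kappa^\star_\varepsilon\le1+\eta$. For the tangent majorant of $S_n$, Lemma E.1 gives $J([z])=0$ on accepted inputs and $J([z])\ge\gamma$ on rejected inputs.

At $x=\mathbf1_A$, every task is affine in $t\in[0,1]$. Apply (4) with $w=(\frac12,\mathbf1_A)$ and $\tau=\frac12$. Its $T_0$ term vanishes, and we may take $C_0=K^2$ for the Brier baseline. For $\lambda=\gamma/(50mK^2)$, the required points lie in the simplex and the error is at most $2mK^2\lambda=\gamma/25$.

By (3), four approximate values of $S_n$ determine $J([z])$ within $2\gamma/25+\gamma/4<\gamma/2$. Comparing with $\gamma/2$ decides the input. ∎

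### E.6 Proof of Corollary 3.3

We let $m$ grow in the reduction for Theorem 3.2(b), with $\eta=1/2$, and replace the ring coordinates by two coordinates. Put

$$v_k=(1,k)\ \ (k\le N-2),\qquad v_{N-1}=(-1,0),\qquad v_N=(0,-1).$$

These rays divide the plane into $N$ pointed sectors. Let $\pi:\mathbb R^2\to\mathbb R^N$ be linear on each sector and send $v_k$ to the $k$th basis vector. Substitute $\pi(\xi)$ for the ring coordinates in $Q$, $U_j$, and $\Psi$.

Use the hyperplanes $\det(v_k,\xi)=0$. Also use every hyperplane equating two distinct linear forms among the literal coordinates and the linear pieces of the coordinates of $\pi$. Each new chamber maps linearly into an old chamber, so (8) is preserved. The constants in Lemma 4.2 have polynomial bit length, and the upper bound of Lemma E.2 remains valid.

The paths in Lemma E.1 also lift: represent $\{r_k\}$ by $v_k$ and $\{r_k,r_{k+1}\}$ by $v_k+v_{k+1}$. The new $B$ is piecewise affine on the lifted edges, as Lemma 4.1 permits. Thus the lower bound remains valid too.

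Group the terms of $B+WQ$ by the set of literal coordinates they involve. The number $\ell$ of groups is bounded by a polynomial in $n$, independently of $m$. Each group and each $U_j$ is convex over each planar sector. By the first part of Lemma 4.2, it becomes convex after adding a common large multiple of $\sum_k|\det(v_k,\xi)|$. These additions only increase some weights $\mu_k$, which is allowed. We obtain

$$G_j=V_j+\sum_{i\le\ell}P_i,$$

where every $V_j$ and $P_i$ is convex, homogeneous, and depends on boundedly many coordinates. Each is linear on the cells of an arrangement of polynomially many hyperplanes in bounded dimension. Its loss table can therefore be computed in polynomial time.

Let $T'_0$ be the maximum regret of the $m+\ell$ explicit tasks $V_1,\dots,V_m,P_1,\dots,P_\ell$. Lexicographic selections add, so

$$T'_0\le T_0\le(\ell+1)T'_0.$$

By Lemma 2.2, the two optimal factors differ by a factor of at most $\ell+1$. The explicit family thus has factor at most $2(\ell+1)$ on rejected inputs and at least $m/(\ell+1)$ on accepted inputs. Taking $m$ to be a sufficiently large fixed power of the polynomial bound on $\ell+1$ makes the ratio of these bounds exceed $(m+\ell)^{1-\theta}$. ∎
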